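\documentclass[preprint,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lie}{\mathcal{L}}

\begin{document}

\begin{frontmatter}

\title{Smooth Readouts from Rough Synchronisations in Continuous Time Reservoir Computers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hart proved that the generalised synchronisation $f$ of a linear continuous time reservoir generically embeds the fixed points of the source system, and a global version has since been obtained. These results concern reservoirs in which every mode decays faster than the source contracts. Outside that regime $f$ is usually not differentiable. We show that its inverse can nevertheless be smooth. If the reservoir has enough modes on each side of some gap in the contraction rates of the source, then for an open and dense set of observation functions $f$ is globally injective and $f^{-1}$ extends to a $C^1$ map. Wider gaps give $C^r$ inverses, and the number of modes required is explicit.

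It follows that large random reservoirs, however slow, reconstruct any hyperbolic set through a readout of any prescribed finite smoothness, and the Lorenz attractor through a $C^5$ readout. Finally, we show that the gap cannot be dispensed with. For a horseshoe source and a reservoir of any size whose rates lie inside the band of contraction rates, a generic observation is not even a Lipschitz function of the reservoir state.
\end{abstract}

\begin{keyword}
Generalised Synchronisation \sep Reservoir Computing \sep Partial Hyperbolicity
\end{keyword}

\end{frontmatter}

\section{Introduction}
\subsection{Reservoir Computing}

A reservoir computer \cite{Jaeger,Maass} feeds a signal into a fixed, often random, dynamical system and trains only a static function of its state. In continuous time the state $x\in\R^N$ obeys
\begin{align}
  \dot x(t)=F(x(t),\omega\phi^t(m)), \label{res}
\end{align}
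where $\phi^t$ is the flow of a hidden source system on a $q$-dimensional manifold $M$ and $\omega:M\to\R$ is an observation function. When the reservoir is contracting, $x(t)$ approaches $f\phi^t(m)$ for a continuous map $f:M\to\R^N$, the generalised synchronisation (GS). If some map $g$ satisfies $gf(m)=m$, then the source can be recovered from the reservoir, and forecast by the autonomous system
\begin{align}
  \dot x=F(x,\omega g(x)). \label{auto}
\end{align}
We call $g$ a readout. Its regularity matters. A merely continuous $g$ does not guarantee that \eqref{auto} has unique solutions, and linearising \eqref{auto} requires a derivative.

Hart \cite[Theorem 4.8]{Hart} studied the linear reservoir $F(x,z)=-Ax+Cz$, with $A$ symmetric positive definite, under the hypothesis
\begin{align}
  \sup_{m\in M}\|D\phi^{-t}(m)\|\le Ke^{\lambda t}\quad(t\ge0),\qquad \lambda<\text{every eigenvalue of }A. \label{fast}
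\end{align}
He proved that, for generic $\omega$, the GS is an embedding on the fixed points of the source, and proposed the global problem for future work. \'Alvarez-L\'opez, Ortega and Rossmannek \cite[Theorem 4.21]{ALOR} have since obtained global embeddings for sufficiently contracting linear reservoirs under a Kalman rank condition, with $N\ge 2q+1$.

Hypothesis \eqref{fast} is restrictive, because a single slow mode violates it. In the Lorenz experiment of \cite{Hart} the eigenvalues of $A$ are uniform on $(0,30)$, while the source contracts at rate $22.8$ at the origin, so \eqref{fast} has probability less than $4^{-N}$. When \eqref{fast} fails the GS is typically a rough, Weierstrass-like function \cite{Badii,HOY}.

We prove that a rough GS can have a smooth readout. Our main result, Theorem \ref{main}, replaces \eqref{fast} by the requirement that the eigenvalues of $A$ lie in sufficient number on both sides of \emph{some} gap in the contraction rates of the source. The conclusion is global on any compact invariant set, holds for an open and dense set of $\omega$, and gives a readout of class $C^r$ when the gap is wide enough. The slow modes, which destroy the regularity of $f$, are what make this possible: they keep apart the points that the source brings together most quickly.

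The paper is arranged as follows. Section \ref{sec:nonlinear} gives a criterion for a reservoir system to have a $C^r$ readout and shows that the criterion is stable under perturbation. Section \ref{sec:linear} verifies it for linear reservoirs and generic observations. Section \ref{sec:random} treats random reservoirs and the Lorenz attractor. Section \ref{sec:counter} shows that no number of modes can compensate for the absence of a gap.

The earlier results known to us that give Lipschitz or differentiable readouts first make $f$ differentiable, by making the reservoir fast. Besides \cite{Hart,ALOR}, they include the discrete time theorem of \cite{GHO} and results on nonlinear Luenberger observers \cite{Andrieu,ABBPW}, in which, following \cite{AP}, the observation is fixed and the reservoir is chosen. Our geometric tool is instead the centre manifold theorem of Bonatti and Crovisier \cite{BC}, and most of our work lies in showing that its hypothesis can be achieved by perturbing one scalar observation. The condition we need is akin to Tsujii's transversality condition for skew products \cite{Tsujii}. We also use the covering argument of Sauer, Yorke and Casdagli \cite{SYC} and the derivative coordinates of Takens \cite{Takens}.

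\section{Readouts for Nonlinear Reservoir Systems}
\label{sec:nonlinear}

Throughout, $M$ is a compact connected Riemannian manifold without boundary, $\mathcal V$ is a smooth vector field on $M$ with flow $\phi^t$ and Lie derivative $\Lie$, and $X\subset M$ is a compact set with $\phi^t(X)=X$ for all $t$. The case $X=M$ is allowed. A compact invariant set of an ODE on $\R^q$ fits this setting once the vector field is cut off and placed on a torus. We write $m_t=\phi^t(m)$, and $K$ denotes a constant that may change from line to line.

We first say what we mean by a gap in the contraction rates.

\begin{defn}
(Dichotomy) Let $0\le\lambda_-<\lambda_+$. The flow has a $(\lambda_-,\lambda_+)$-dichotomy on $X$ if there is a continuous invariant splitting $T_XM=E^c\oplus E^s$ into bundles of constant rank such that
\begin{align*}
  \|D\phi^{-t}|_{E^c}\|\le Ke^{\lambda_-t},\qquad \|D\phi^{t}|_{E^s}\|\le Ke^{-\lambda_+t}\qquad(t\ge0).
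\end{align*}
We allow $E^s=0$, in which case $\lambda_+$ may be taken as large as we like.
\end{defn}

Hypothesis \eqref{fast} is the case where $X=M$, $E^s=0$, and $\lambda_-$ lies below the spectrum of $A$. We use two known results, both valid for any $C^1$ vector field on a compact manifold.

\begin{theorem}[\cite{HPS,SS}]
\label{hps}
Suppose the flow has a $(\lambda_-,\lambda_+)$-dichotomy on $X$. For $m\in X$ the set
\begin{align*}
  W(m)=\{m' : d(m_t,m'_t)=O(e^{-ct})\text{ as }t\to\infty\}
\end{align*}
is the same for all $c\in(\lambda_-,\lambda_+)$. It is the strong stable manifold of $m$, is tangent to $E^s_m$, and equals $\{m\}$ if $E^s=0$. Moreover, for a $C^1$-close vector field, every compact invariant set close enough to $X$ has a dichotomy whose rates and bundles are close to those of $X$.
\end{theorem}

\begin{theorem}[Bonatti and Crovisier \cite{BC}]
\label{bc}
Let $r\ge1$ be an integer. Suppose the flow is $C^r$ and has a $(\lambda_-,\lambda_+)$-dichotomy on $X$ with $r\lambda_-<\lambda_+$. If $W(m)\cap X=\{m\}$ for every $m\in X$, then $X$ is contained in a $C^r$ submanifold that is tangent to $E^c$ at each point of $X$.
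\end{theorem}

This is the Main Theorem of \cite{BC} together with its corollary on higher regularity, applied to $\phi^{-1}$. The inequality $r\lambda_-<\lambda_+$ gives the $r$-normal hyperbolicity required there.

We will apply these results to the source and reservoir together. Let $F$ and $\omega$ be $C^1$. Suppose there is a closed ball $V$ about $0\in\R^N$ such that, for all $z\in\omega(M)$, the field $F(\cdot,z)$ points strictly inward on $\partial V$ and the symmetric part of $D_xF(\cdot,z)$ is negative definite on $V$. Then there is a continuous GS $f:M\to V$, and $f(m_t)$ solves \eqref{res} \cite[Section 2]{Hart}.

These assumptions are $C^1$-open in $(F,\omega)$. If the contraction rate on $V$ is $\delta$, changing the right side of \eqref{res} by at most $\eta$ changes $f$ by at most $\eta/\delta$, by Gronwall's inequality.

Let $\Phi^t$ be the joint flow of the vector field $(\mathcal V(m),F(x,\omega(m)))$. We cut off $F$ far from $V$ and compactify $\R^N$ to a sphere. The graph
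\begin{align*}
  \Gamma=\{(m,f(m)) : m\in X\}
\end{align*}
is compact and invariant under $\Phi^t$.

\begin{defn}
(Readout) A $C^r$ readout on $X$ is a $C^r$ map $g$ from a neighbourhood of $f(X)$ in $\R^N$ to $M$ such that $gf(m)=m$ for all $m\in X$.
\end{defn}

\begin{defn}
(Regular reservoir system) Let $b>0$ and let $r\ge1$ be an integer. The pair $(F,\omega)$ is $(b,r)$-regular if:
\begin{itemize}
  \item[(R0)] $\Phi^t$ has a $(b_0,b_1)$-dichotomy $\hat E^c\oplus\hat E^s$ on $\Gamma$ with $b_0<b$ and $rb<b_1$;
  \item[(R1)] $f$ is injective on $X$;
  \item[(R2)] $\hat E^c$ contains no nonzero vector of the form $(v,0)\in T_mM\times\R^N$;
  \item[(R3)] no distinct $y,y'\in\Gamma$ satisfy $d(\Phi^ty,\Phi^ty')=O(e^{-bt})$ as $t\to\infty$.
\end{itemize}
\end{defn}

None of these conditions asks $f$ to be differentiable.

\begin{prop}
\label{criterion}
If $F$ and $\omega$ are $C^r$ and $(F,\omega)$ is $(b,r)$-regular, then there is a $C^r$ readout $g$ on $X$. The GS conjugates the source on $X$ to the autonomous system \eqref{auto} on $f(X)$. The linearisation of \eqref{auto} over $f(X)$ has an invariant subbundle on which it is conjugate to $D\Phi^t|_{\hat E^c}$.
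\end{prop}

\begin{proof}
By (R0), (R3) and Theorem \ref{bc}, $\Gamma$ lies in a $C^r$ submanifold $S$ tangent to $\hat E^c$. The projection $\pi:S\to\R^N$ is injective on the compact set $\Gamma$ by (R1), and is an immersion at each point of $\Gamma$ by (R2). After shrinking $S$ about $\Gamma$ it is therefore an embedding.

The $M$-component of $\pi^{-1}$ is a $C^r$ map on the submanifold $\pi(S)$. Embed $M$ in a Euclidean space, extend this map to a neighbourhood by a partition of unity, and compose with a tubular retraction onto $M$. The result is a $C^r$ map $g$ with $g(x)=m$ for all $(m,x)\in S$ near $\Gamma$. In particular $g$ is a readout, and $f(m_t)$ solves \eqref{auto}.

Differentiating along $S$ gives $Dg\,\xi=v$ for $(v,\xi)\in\hat E^c$. So an orbit $(v(t),\xi(t))$ of $D\Phi^t$ in $\hat E^c$ satisfies
\begin{align*}
  \dot\xi=D_xF\,\xi+D_zF\,D\omega\,v=(D_xF+D_zF\,D\omega\,Dg)\,\xi,
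\end{align*}
which is the linearisation of \eqref{auto}. By (R2) the map $(v,\xi)\mapsto\xi$ is injective on $\hat E^c$, so it is the required conjugacy.
\end{proof}

Next we show that regularity is an open property. The idea of following nearby pairs of points backwards until they separate is also used in \cite{BC}.

\begin{lemma}
\label{open}
Let $(F,\omega)$ be $(b,r)$-regular, and let $F_n\to F$ and $\omega_n\to\omega$ in $C^1$ on compact sets. Then $(F_n,\omega_n)$ is $(b,r)$-regular for all large $n$.
\end{lemma}

\begin{proof}
Let $f_n,\Gamma_n,\Phi_n^t$ belong to $(F_n,\omega_n)$. Then $f_n\to f$ uniformly and $\Phi_n^t\to\Phi^t$ in $C^1$ for each $t$. Conditions (R0) and (R2) hold for large $n$ by the last part of Theorem \ref{hps}.

The projections onto $\hat E^c$ and $\hat E^s$ are bounded, and one of the two components of a vector has at least half its length. Since $b_0<b<b_1$, we can fix $T>0$ such that
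\begin{align*}
  \max\{e^{bT}\|D\Phi^T\zeta\|,\ e^{-bT}\|D\Phi^{-T}\zeta\|\}\ge3\|\zeta\|
\end{align*}
for every tangent vector $\zeta$ based in $\Gamma$. For distinct $y,y'\in\Gamma_n$ and $j\in\mathbb Z$ put
\begin{align*}
  d_j=d(\Phi_n^{jT}y,\Phi_n^{jT}y'),\qquad e_j=e^{bjT}d_j.
\end{align*}
By $C^1$ convergence there is $\epsilon>0$ such that, for all large $n$,
\begin{align}
  d_j\le\epsilon\quad\Longrightarrow\quad\max\{e_{j-1},e_{j+1}\}\ge2e_j. \label{convex}
\end{align}
Call the pair \emph{collapsing} if $e_1<2e_0$. We claim that there is no subsequence along which $\Gamma_n$ contains collapsing pairs with $d_0\to0$.

Suppose there is. By \eqref{convex} we have $e_{-1}\ge2e_0$, and inductively $e_{-j-1}\ge2e_{-j}$ up to the first index $J_n$ with $d_{-J_n}>\epsilon$. This index is finite, and $J_n\to\infty$ because the maps $\Phi_n^{-T}$ are uniformly Lipschitz. A limit point of the pairs at time $-J_nT$ is a pair $y,y'\in\Gamma$ with $d(y,y')\ge\epsilon$ and
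\begin{align*}
  d(\Phi^{jT}y,\Phi^{jT}y')\le e^{-bjT}d(y,y')\qquad\text{for all }j\ge0.
\end{align*}
This contradicts (R3) for $(F,\omega)$ and proves the claim.

If a pair in $\Gamma_n$ violates (R3), then $(e_j)_{j\ge0}$ is bounded. Hence $e_{j+1}<2e_j$ for arbitrarily large $j$, and $\Gamma_n$ contains arbitrarily close collapsing pairs. By the claim this happens for only finitely many $n$.

Finally, suppose that (R1) fails for infinitely many $n$, so that $\Gamma_n$ contains two points with the same reservoir coordinate. Since $f$ is injective on $X$, their distance tends to zero. Along a subsequence the direction joining them tends to a unit vector $\zeta=(v,0)$ based in $\Gamma$. By (R2), $\zeta\notin\hat E^c$, so $e^{-bjT}\|D\Phi^{-jT}\zeta\|\to\infty$. Hence, for some $j\ge1$,
\begin{align*}
  e^{bT}\|D\Phi^{-(j-1)T}\zeta\|<2\|D\Phi^{-jT}\zeta\|.
\end{align*}
For this fixed $j$ and large $n$, the images of our pairs under $\Phi_n^{-jT}$ are collapsing and their distances tend to zero. This contradicts the claim.
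\end{proof}

\section{Readouts for Linear Reservoir Systems}
\label{sec:linear}
\subsection{Slow and fast modes}

Let $F(x,z)=-Ax+Cz$, where $A$ is symmetric with eigenvalues $0<a_1<\dots<a_N$ and $C$ is not orthogonal to any eigenvector of $A$. We call the $a_i$ the rates of the reservoir. After a linear change of coordinates, \eqref{res} reads $\dot x_i=-a_ix_i+\omega(m_t)$, and the GS is $f=(f_{a_1},\dots,f_{a_N})$ with
\begin{align*}
  f_a(m)=f_a^\omega(m)=\int_{-\infty}^0e^{at}\omega(m_t)\,dt.
\end{align*}
Fix $\Lambda>0$ such that $\|D\phi^t\|\le Ke^{\Lambda|t|}$ on $M$ for all $t\in\R$. Such a number always exists. Let $J_m$ denote the Jacobian of $\mathcal V$ at a fixed point $m$.

\begin{theorem}
\label{main}
Let the source have a $(\lambda_-,\lambda_+)$-dichotomy on $X$. Suppose that $X$ contains finitely many fixed points, and that at each of them every eigenvalue of $J_m|_{E^c}$ has geometric multiplicity one. Let $r\ge1$ be an integer, let $b$ satisfy $\lambda_-<b$ and $rb<\lambda_+$, and suppose that
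\begin{enumerate}
  \item $\displaystyle\sum_{a_i>rb}\min\{a_i-\lambda_-,\,2\Lambda\}>4q\Lambda$;
  \item either $E^s=0$, or $\displaystyle\sum_{a_i<b}\min\{a_i,\,\lambda_+-a_i\}>4q\Lambda$.
\end{enumerate}
Then there is an open set $\mathcal G\subset C^1(M,\R)$, with $\mathcal G\cap C^k$ dense in $C^k(M,\R)$ for every $1\le k\le\infty$, such that the following hold for all $\omega\in\mathcal G\cap C^r$.
\begin{enumerate}
  \item[(a)] The GS is a topological embedding of $X$, and there is a $C^r$ readout on $X$.
  \item[(b)] With this readout, the $C^r$ system \eqref{auto} on $f(X)$ is conjugate to the source on $X$. For each ergodic measure $\mu$ on $X$, every Lyapunov exponent of $\mu$ along $E^c$ is a Lyapunov exponent of \eqref{auto} for $f_*\mu$.
  \item[(c)] If $W(m)\cap X\neq\{m\}$ for some $m\in X$, then $f$ itself is not Lipschitz on $X$.
\end{enumerate}
\end{theorem}

Call a rate $a$ \emph{slow} if $a<b$ and \emph{fast} if $a>rb$. The modes are decoupled and a readout may ignore some of them, so until the end of the proof we discard those with rates in $[b,rb]$. We will show:
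\begin{enumerate}
  \item in Lemma \ref{splitting}, that (R0) holds for every $\omega\in C^1$;
  \item in Lemma \ref{fastlemma}, that the fast modes give (R1) and (R2) for a residual set of smooth $\omega$;
  \item in Lemma \ref{slowlemma}, that the slow modes give (R3) for a residual set of smooth $\omega$.
\end{enumerate}

For a tangent vector $v$ based in $X$ write $v_t=D\phi^tv$, and define
\begin{align*}
  \theta^\omega_a(v)&=\int_{-\infty}^0e^{at}D\omega\,v_t\,dt &&(a\text{ fast},\ v\in E^c),\\
  \theta^\omega_a(v)&=-\int_0^{\infty}e^{at}D\omega\,v_t\,dt &&(a\text{ slow},\ v\in E^s).
\end{align*}
Fast rates exceed $\lambda_-$ and slow rates are less than $\lambda_+$. So the integrals converge uniformly for unit $v$, and define continuous linear forms on the respective bundles.

\begin{lemma}
\label{splitting}
For every $\omega\in C^1(M,\R)$, condition (R0) holds with
\begin{align*}
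  \hat E^c&=\{(v,\xi): v\in E^c,\ \xi_i=\theta^\omega_{a_i}(v)\text{ for all fast }a_i\},\\
  \hat E^s&=\{(v,\xi): v\in E^s,\ \xi_i=\theta^\omega_{a_i}(v)\text{ for all slow }a_i\}.
\end{align*}
\end{lemma}

\begin{proof}
These bundles are continuous and complementary. The linearised joint flow sends $(v,\xi)$ to $(v_t,\xi(t))$, where
\begin{align}
  \xi_i(t)=e^{-a_it}\xi_i+\int_0^te^{-a_i(t-s)}D\omega\,v_s\,ds. \label{variation}
\end{align}
In both cases of its definition, $t\mapsto\theta^\omega_{a_i}(v_t)$ satisfies \eqref{variation}, so both bundles are invariant.

Take a unit vector in $\hat E^c$ and $t\ge0$. The vector $v_{-t}$ and the fast coordinates of $\xi(-t)$ are bounded by $Ke^{\lambda_-t}$. By \eqref{variation}, a slow coordinate is bounded by $K(1+t)e^{\max\{a_i,\lambda_-\}t}$. All these exponents are less than $b$.

For a unit vector in $\hat E^s$, the vector $v_t$ and the slow coordinates of $\xi(t)$ are bounded by $Ke^{-\lambda_+t}$. A fast coordinate is bounded by $K(1+t)e^{-\min\{a_i,\lambda_+\}t}$. All these decay rates exceed $rb$.
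\end{proof}

Condition (R2) now says that the forms $\theta_a^\omega$ with $a$ fast have no common zero among the unit vectors of $E^c$.

\subsection{Embedding with the fast modes}

\begin{lemma}
\label{fastlemma}
Under the hypotheses of Theorem \ref{main}, (R1) and (R2) hold for a residual set of $\omega\in C^\infty(M,\R)$.
\end{lemma}

\begin{proof}
In this proof $a$ ranges over the fast rates, and $n$ is their number. By hypothesis 1 we can choose
\begin{align*}
  0<\gamma_a<\min\{1,(a-\lambda_-)/(2\Lambda)\}\qquad\text{with}\qquad\sum_a\gamma_a>2q.
\end{align*}
In particular $n>2q$.

\emph{H\"older estimates.} Let $\omega$ be smooth and $t\ge0$. The first derivative of $\omega\phi^{-t}$ is bounded by $Ke^{\Lambda t}$. Writing $\phi^{-t}$ as a composition of maps of time at most one, the chain rule bounds its second derivative by
\begin{align*}
  K\sum_{0\le j\le t}e^{\Lambda(t-j)}e^{2\Lambda j}\le Ke^{2\Lambda t}.
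\end{align*}
Lemma \ref{holder}, with $\kappa=2\Lambda$ and $\alpha=a-\lambda_-$, shows that $f_a^\omega$ is $\gamma_a$-H\"older on $M$ and that $\theta_a^\omega$ is $\gamma_a$-H\"older on the unit vectors of $E^c$.

\emph{Perturbations.} Let $\chi(s)=\prod_a(s+a)$ and $\chi_a(s)=\chi(s)/(s+a)$. The $\chi_a$ form a basis of the polynomials of degree less than $n$. For smooth $h$ and $\beta=\chi(\Lie)h$, the integrands defining $f_a^\beta$ and $\theta_a^\beta$ are exact $t$-derivatives, and
\begin{align}
  f_a^\beta=\chi_a(\Lie)h,\qquad \theta_a^\beta(v)=D(\chi_a(\Lie)h)\,v. \label{exact}
\end{align}
If $m$ is not fixed, choose coordinates near $m$ in which $\Lie=\partial_1$. The numbers $\partial_1^jh(m)$, $0\le j<n$, can be prescribed freely with $h$ supported in any neighbourhood of $m$. So for every $m'\ne m$ the map $\beta\mapsto(f_a^\beta(m)-f_a^\beta(m'))_a$ is onto $\R^n$. For $0\ne v\in E^c_m$ the constant coefficient operators $\partial_v\partial_1^j$ are linearly independent, so $\beta\mapsto(\theta_a^\beta(v))_a$ is also onto.

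The pairs of distinct points of $X$ that are not both fixed form a countable union of compact subsets of $M\times M$. The unit vectors of $E^c$ not based at a fixed point form a countable union of compact subsets of $TM$. Both manifolds have dimension $2q$. By Lemma \ref{avoid}, for a residual set of smooth $\omega$ the fast modes separate all these pairs, and $(\theta_a^\omega(v))_a\neq0$ for all these vectors.

\emph{Fixed points.} At a fixed point $f_a(m)=\omega(m)/a$. So the fixed points are separated when $\omega$ takes distinct values on them, which is an open and dense condition.

The remaining step is the classical computation for linear observers \cite{Luenberger}. At a fixed point $m$ put $J=J_m|_{E^c}$ and $\ell=D\omega(m)|_{E^c}$. Then
\begin{align*}
  \theta_a^\omega=\ell(a+J)^{-1}=\ell\,\chi_a(J)\,\chi(J)^{-1}.
\end{align*}
These forms span the dual of $E^c_m$ if and only if $\ell,\ell J,\dots,\ell J^{n-1}$ do. As $n\ge\dim E^c$, this says that $\ell$ is a cyclic covector for $J$. Our assumption on the eigenvalues means that a cyclic covector exists. The cyclic covectors are then the complement of the zero set of a nonzero polynomial, so this condition on $\omega$ is also open and dense.
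\end{proof}

\subsection{Separating strong stable manifolds with the slow modes}

Let $P$ be the set of pairs $(m,m')$ of distinct points of $X$ with $m'\in W(m)$. For such a pair and a slow rate $a$, define
\begin{align}
  \Theta_a^\omega(m,m')=\int_{-\infty}^\infty e^{at}\big(\omega(m'_t)-\omega(m_t)\big)\,dt
  =\lim_{t\to\infty}e^{at}\big(f_a(m'_t)-f_a(m_t)\big). \label{Theta}
\end{align}
The integral converges for Lipschitz $\omega$, since $0<a<\lambda_+$. If it is nonzero, the two reservoir states approach each other only at the slow rate $a$.

Perturbations that change $f_a$ by a smooth function, as in \eqref{exact}, have no effect on $\Theta_a$. A bump function at $m$ is also hard to control, because the orbit may return to its support infinitely often with exponentially growing weights. We therefore use test functions adapted to the strong stable manifolds.

\begin{lemma}
\label{onto}
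For each $(m,m')\in P$, the functionals $\beta\mapsto\Theta_a^\beta(m,m')$ with $a$ slow are linearly independent on $C^\infty(M,\R)$.
\end{lemma}

\begin{proof}
Write $\Theta_a(\beta)$ for these functionals. Integration by parts gives $\Theta_a(\Lie\beta)=-a\Theta_a(\beta)$. Eigenvectors with distinct eigenvalues are independent, so it is enough to show that each $\Theta_a$ is nonzero.

Fix $\lambda\in(b,\lambda_+)$, so that $d(m_t,m'_t)\le Ke^{-\lambda t}$ for $t\ge0$. Suppose that $\Theta_a$ vanishes on smooth functions. By mollification and dominated convergence it vanishes on Lipschitz functions.

Call an orbit closed if it is periodic or a fixed point. If both $m$ and $m'$ had closed orbits, $(m_t,m'_t)$ would return arbitrarily near $(m,m')$ at arbitrarily large times, which is impossible. By symmetry we may assume that the orbit of $m$ is not closed. Let $Z=\{m_s:|s|\le1\}$ and put
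\begin{align*}
  d_n(p,p')=\max_{0\le s\le n}e^{\lambda s}d(p_s,p'_s),\qquad \rho_n(p)=\min_{z\in Z}d_n(p,z).
\end{align*}
Each $\rho_n$ is Lipschitz on $M$. Let $d_\infty$ and $\rho$ be the increasing limits of $d_n$ and $\rho_n$, which may be infinite. Taking a limit point of minimisers in the compact set $Z$ shows that $\rho(p)=\min_{z\in Z}d_\infty(p,z)$. In particular $\rho\ge d(\cdot,Z)$, and $\rho$ vanishes exactly on $Z$.

For $t\ge0$ we have, uniformly in $n$,
\begin{align}
  |\rho_n(m'_t)-\rho_n(m_t)|\le d_n(m_t,m'_t)\le Ke^{-\lambda t}. \label{uniform}
\end{align}
Apply $\Theta_a$ to $\max\{0,1-\rho_n/\epsilon\}$ and let $n\to\infty$. By \eqref{uniform} and dominated convergence,
\begin{align}
  \int_{-\infty}^\infty e^{at}\big(\beta_\epsilon(m'_t)-\beta_\epsilon(m_t)\big)\,dt=0,
  \qquad \beta_\epsilon=\max\{0,1-\rho/\epsilon\}. \label{zero}
\end{align}

We claim that $\liminf_{t\to\infty}\rho(m_t)>0$. This is clear if $\rho(m_t)=\infty$ for all $t>1$. Otherwise $d_\infty(m_{s+\tau},m_s)<\infty$ for some $|s|\le1$ and $\tau>0$. Then $(m_{s+j\tau})_{j\ge0}$ is a Cauchy sequence whose limit is fixed by $\phi^\tau$, so $m_t$ converges to a closed orbit. That orbit is compact and disjoint from $Z$, and the claim follows from $\rho\ge d(\cdot,Z)$.

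By \eqref{uniform}, the claim also holds for $m'_t$. Hence there is $t_0$ such that, for all small $\epsilon$, the integrand in \eqref{zero} vanishes for $t\ge t_0$. Letting $\epsilon\to0$ and using dominated convergence on $(-\infty,t_0]$ gives
\begin{align*}
  \int_{-\infty}^\infty e^{at}\mathbf 1_Z(m'_t)\,dt=\int_{-\infty}^\infty e^{at}\mathbf 1_Z(m_t)\,dt.
\end{align*}
The right side is $I=\int_{-1}^1e^{at}\,dt>0$, because $t\mapsto m_t$ is injective. The left side is $0$ if $m'$ is not on the orbit of $m$, and is $e^{-as}I$ if $m'=m_s$, where $s\ne0$. Both cases give a contradiction.
\end{proof}

\begin{lemma}
\label{slowlemma}
Under the hypotheses of Theorem \ref{main}, (R3) holds for a residual set of $\omega\in C^\infty(M,\R)$.
\end{lemma}

\begin{proof}
Suppose the points of $\Gamma$ above $m\ne m'$ violate (R3). Since $\lambda_-<b<\lambda_+$, Theorem \ref{hps} gives $(m,m')\in P$. By \eqref{Theta}, $\Theta_a^\omega(m,m')=0$ for every slow $a$. So it suffices to show that, for a residual set of $\omega$, the functions $\Theta^\omega_a$ have no common zero on $P$.

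If $E^s=0$ then $P$ is empty. Otherwise $\lambda_+\le\Lambda$, and by hypothesis 2 we can choose $\lambda\in(b,\lambda_+)$ and, for the slow rates $a$,
\begin{align*}
  0<\gamma_a<\min\{a,\lambda-a\}/(2\Lambda)\qquad\text{with}\qquad\sum_a\gamma_a>2q.
\end{align*}
The set $P$ is the union of the compact sets
\begin{align*}
  P_n=\{(m,m')\in X\times X: d(m,m')\ge1/n,\ \ d(m_t,m'_t)\le ne^{-\lambda t}\text{ for all }t\ge0\}.
\end{align*}
The map $\omega\mapsto\Theta_a^\omega$ is bounded and linear from $C^1(M,\R)$ to $C^0(P_n,\R)$.

We apply Lemma \ref{holder} with $\kappa=2\Lambda$ to the two halves of the integral \eqref{Theta}. For $t\le0$ take $\alpha=a$. For $t\ge0$ take $\alpha=\lambda-a$. On $P_n$ the integrand is then bounded by $Ke^{-\alpha t}$, and its Lipschitz constant is at most $Ke^{(a+\Lambda)t}\le Ke^{(2\Lambda-\alpha)t}$. Thus $\Theta_a^\omega$ is $\gamma_a$-H\"older on $P_n$.

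By Lemmas \ref{onto} and \ref{avoid}, the smooth $\omega$ for which there is no common zero on $P_n$ form an open and dense set. Intersecting over $n$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\mathcal G$ be the set of $\omega\in C^1$ for which the reservoir formed by the slow and fast modes is $(b,r)$-regular. It is open by Lemma \ref{open}. By Lemmas \ref{splitting}, \ref{fastlemma} and \ref{slowlemma} and Baire's theorem, it contains a dense subset of $C^\infty$, and hence of each $C^k$.

Proposition \ref{criterion} gives a $C^r$ readout that uses only the slow and fast modes. This proves (a) and the conjugacy in (b). The cocycle $D\phi^t|_{E^c}$ is a quotient of $D\Phi^t|_{\hat E^c}$, so by the same proposition its exponents occur in the autonomous system of the slow and fast modes. That system is a factor of the full system \eqref{auto} under a linear projection, so they occur there too.

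For (c), if $f$ were Lipschitz on $X$, then the points of $\Gamma$ above any pair in $P$ would violate (R3).
\end{proof}

\begin{remark}
Under \eqref{fast} the argument recovers the known dimensions, with all modes regarded as fast. The part of Lemma \ref{fastlemma} on fixed points uses only $N\ge q$, and gives the conclusion of \cite[Theorem 4.8]{Hart}.

For density in $C^1$, hypothesis 1 can be replaced by $N\ge2q+1$, the count in \cite{ALOR}. Indeed, the operator
\begin{align*}
  \omega\mapsto\omega-e^{-aT}\omega\phi^{-T}=(\Lie+a)\int_0^Te^{-at}\omega\phi^{-t}\,dt
\end{align*}
tends to the identity on $C^1$ as $T\to\infty$. Composing these operators over all rates shows that $\mathcal E=\chi(\Lie)C^\infty$ is dense in $C^1$. By \eqref{exact}, Lemma \ref{avoid} applies to $\mathcal E$ with every exponent equal to $1$, and we may use Baire's theorem in $C^1$.
\end{remark}

\begin{remark}
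Suppose no rate lies in $[b,rb]$, which for $r=1$ can be arranged by moving $b$ slightly, and let $\omega\in\mathcal G\cap C^r$. By Lemma \ref{open} and Proposition \ref{criterion}, every nonlinear $C^r$ reservoir that is close enough in $C^1$ to the linear one also has a $C^r$ readout. This includes the leaky integrator network
\begin{align*}
  \dot x=-\alpha x+\tanh\big((\alpha I-A)x+\epsilon Cz\big)
\end{align*}
for small $\epsilon>0$, as one sees by rescaling $x$ by $\epsilon$.
\end{remark}

\section{Random Reservoirs and the Lorenz Attractor}
\label{sec:random}

Adding modes makes \eqref{fast} harder to satisfy, but makes the hypotheses of Theorem \ref{main} easier. As in the experiment of \cite{Hart}, let the eigenvalues of $A$ be independent and uniform on an interval $(a_-,a_+)$ with $a_-\ge0$, and let $C$ be independent of $A$ and have a density.

\begin{cor}
\label{random}
Let the source satisfy the assumptions of Theorem \ref{main}, and suppose that
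\begin{align}
  r\max\{a_-,\lambda_-\}<\min\{a_+,\lambda_+\}. \label{overlap}
\end{align}
Then there are $K,c>0$ such that, with probability at least $1-Ke^{-cN}$, the reservoir has a $C^r$ readout on $X$ for an open and dense set of $\omega\in C^r(M,\R)$.
\end{cor}

\begin{proof}
Almost surely the rates are distinct and $C$ is orthogonal to no eigenvector. Choose $b>\max\{a_-,\lambda_-\}$ with $rb<\min\{a_+,\lambda_+\}$. Each sum in Theorem \ref{main} is then a sum of $N$ independent, identically distributed, bounded random variables with positive mean. Hoeffding's inequality gives the result.
\end{proof}

A uniformly hyperbolic set without fixed points has a dichotomy with $\lambda_-=0$, where $E^c$ is spanned by the unstable and flow directions. For rates drawn from $(0,a_+)$, inequality \eqref{overlap} then holds for every $r$, however small $a_+$ is.

\begin{cor}
Let $X$ be the Lorenz-63 attractor at the parameters $(10,28,8/3)$, and let the rates be uniform on $(0,30)$. With probability at least $1-Ke^{-cN}$, there is a $C^5$ readout on $X$ for an open and dense set of $C^5$ observation functions.
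\end{cor}

\begin{proof}
By \cite{Tucker,MPP} the attractor is singular hyperbolic and its only fixed point is the origin. In particular there is a continuous invariant splitting $E^c\oplus E^s$ in which $E^s$ is a uniformly contracted line bundle and area in $E^c$ is uniformly expanded. The divergence of the vector field is $-41/3$, so we may take $\lambda_+=41/3$.

The eigenvalues at the origin are $-8/3$ and $(-11\pm\sqrt{1201})/2$. They are distinct, and the most negative belongs to $E^s$. Any other ergodic measure has a zero exponent in the flow direction. This exponent belongs to $E^c$, and the second exponent in $E^c$ is positive by area expansion. So all exponents along $E^c$ are at least $-8/3$.

The uniform growth rate of a continuous linear cocycle over a compact set is the supremum of its top exponents over ergodic measures \cite{Schreiber}. Applied to $D\phi^{-t}|_{E^c}$, this allows any $\lambda_->8/3$. Since $5\cdot8/3<41/3$, we can satisfy \eqref{overlap} with $r=5$.
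\end{proof}

Part (b) of Theorem \ref{main} guarantees the positive and zero exponents of the Lorenz system, but not the strongly negative one. This is consistent with the numerical findings of \cite{Pathak,JHart}.

\section{A Source with No Lipschitz Readout}
\label{sec:counter}

For $r=1$, condition \eqref{overlap} says that the interval of reservoir rates meets a gap of the source. We now show that the conclusion can fail in every dimension $N$ when it does not.

\begin{theorem}
\label{counter}
Let $0<\lambda_1<\lambda_2$. There is a smooth flow without fixed points on a closed $3$-manifold, with a hyperbolic set $X$, such that:
\begin{enumerate}
  \item $X$ has a $(0,\lambda_1)$-dichotomy, and a dichotomy with $E^s=0$ and $\lambda_-=\lambda_2$.
  \item For every $N$ and every linear reservoir with rates $\lambda_1<a_1<\dots<a_N<\lambda_2$, there is a $C^1$-open set of observation functions, dense in each $C^k$, for which no Lipschitz function $u$ satisfies $uf=\omega$ on $X$. In particular there is no $C^1$ readout.
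\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The source.} Choose $\tau$ with $\mu_0:=e^{\lambda_1\tau}\ge3$, and put $\mu_1=-e^{\lambda_2\tau}$. Let $h$ be a Smale horseshoe diffeomorphism of the sphere, given in a chart with coordinates $(y,z)$ by
\begin{align*}
  h(y,z)&=(\mu_0y,\ z/3)&&\text{near }R_0=[0,1/\mu_0]\times[0,1],\\
  h(y,z)&=(\mu_1(y-1),\ 1-z/3)&&\text{near }R_1=[1-1/|\mu_1|,1]\times[0,1].
\end{align*}
Let $\phi^{-t}$ be the suspension flow of $h$ with constant return time $\tau$. For $\sigma\in\{0,1\}^{\mathbb Z}$ let $p(\sigma)$ be the point with $h^jp(\sigma)\in R_{\sigma_j}$ for all $j$, and let $X$ be the union of the orbits of these points. The backward flow expands $\partial_y$ at rates between $\lambda_1$ and $\lambda_2$, and its derivative is bounded on the span of $\partial_z$ and $\mathcal V$. This proves the first statement.

\emph{Difference quotients.} Let $a\in(\lambda_1,\lambda_2)$. On the sphere,
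\begin{align*}
  f_a(p)=\sum_{j\ge0}e^{-aj\tau}k_a(h^jp),\qquad k_a(p)=\int_0^\tau e^{-at}\omega\phi^{-t}(p)\,dt,
\end{align*}
and $k_a$ is $C^1$. Put $\nu_0=e^{-a\tau}\mu_0\in(0,1)$ and $\nu_1=e^{-a\tau}\mu_1<-1$. Let $\Omega$ be the set of sequences with finitely many ones, none at a negative index. For $\sigma\in\Omega$ define
\begin{align*}
  w_j^a(\sigma)=\prod_{0\le l<j}\nu_{\sigma_l},\qquad
  \eta_a(\sigma)=\sum_{j\ge0}w^a_j(\sigma)\,\partial_yk_a(h^jp(\sigma)).
\end{align*}
The weights eventually decay geometrically, so the series converges.

For $n$ beyond the last one of $\sigma$, let $\sigma^{n,k}$ be obtained from $\sigma$ by placing ones at $n,\dots,n+k-1$. Put $\delta_j=\prod_{0\le l<j}\mu_{\sigma_l}$. For $0\le j\le n$, the points $h^jp(\sigma^{n,1})$ and $h^jp(\sigma)$ differ by $(\delta_j/\delta_n,0)$. Hence
\begin{align*}
  \delta_n\big(f_a(p(\sigma^{n,1}))-f_a(p(\sigma))\big)\longrightarrow\eta_a(\sigma)\qquad(n\to\infty),
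\end{align*}
since the terms with $j<n$ converge by dominated convergence and the rest contribute $O(|w_n^a(\sigma)|)$. The same quotient for $\omega$ tends to $\partial_y\omega(p(\sigma))$. So if $uf=\omega$ on $X$ with $u$ Lipschitz, then
\begin{align}
  |\partial_y\omega(p(\sigma))|\le K\max_i|\eta_{a_i}(\sigma)|\qquad\text{for all }\sigma\in\Omega. \label{lip}
\end{align}

\emph{The observation functions.} Let $\sigma^*$ have ones exactly at the negative indices, let $p^*=p(\sigma^*)$, and put
\begin{align*}
  H_a=\sum_{j<0}\nu_1^j\,\partial_yk_a(h^jp^*)+\sum_{j\ge0}\nu_0^j\,\partial_yk_a(h^jp^*).
\end{align*}
This is a bounded linear functional of $\omega\in C^1$. The $h$-orbit of $p^*$ is heteroclinic between two fixed points, so $p^*$ is isolated in its closure. A smooth $\omega$ supported near $\phi^{-\tau/2}(p^*)$ therefore affects only the term $j=0$, and can make it nonzero. It follows that the conditions
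\begin{align*}
  H_{a_i}\ne0\quad(1\le i\le N),\qquad \partial_y\omega(p(\mathbf 0))\ne0,
\end{align*}
where $\mathbf 0$ is the zero sequence, define a $C^1$-open set that is dense in each $C^k$. Fix $\omega$ in this set.

\emph{Cancelling one mode.} Let $\sigma\in\Omega$ with $\eta_{a_i}(\sigma)\neq0$, and let $\nu=e^{-a_i\tau}\mu_1$. The numbers $w_n^{a_i}(\sigma)\nu^k$ alternate in sign as $k$ increases, and $0\ne w_n^{a_i}(\sigma)\to0$. So for large $n$ there is $k=k(n)$, tending to infinity, such that $W_n=w_n^{a_i}(\sigma)\nu^k$ satisfies
\begin{align}
  \nu^{-2}\le-\frac{W_nH_{a_i}}{\eta_{a_i}(\sigma)}\le1. \label{burst}
\end{align}
In particular $W_n$ is bounded. For each rate $a\ge a_i$ we have, as $n\to\infty$,
\begin{align}
  \eta_a(\sigma^{n,k})=\eta_a(\sigma)+e^{-(a-a_i)(n+k)\tau}\,W_nH_a+o(1). \label{update}
\end{align}
Indeed, the terms with $j<n$ have the same weights as those of $\sigma$, and their sum tends to $\eta_a(\sigma)$ by dominated convergence. From the remaining terms factor out $w_{n+k}^a(\sigma^{n,k})=e^{-(a-a_i)(n+k)\tau}W_n$. What is left tends to $H_a$, again by dominated convergence, because $h^{n+k}p(\sigma^{n,k})\to p^*$.

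By \eqref{burst} and \eqref{update}, replacing $\sigma$ by $\sigma^{n,k}$ for large $n$ multiplies $|\eta_{a_i}|$ by at most $1-\nu^{-2}/2$. It changes $p(\sigma)$, and each $\eta_{a_l}$ with $l>i$, by as little as we please. Finitely many repetitions make $|\eta_{a_i}|$ as small as we please, with the same control on those quantities.

\emph{Cancelling all modes.} Start from $\sigma=\mathbf 0$ and carry out this procedure for $i=N,N-1,\dots,1$ in turn, skipping any $i$ for which $\eta_{a_i}$ is already zero. Each stage may disturb the slower modes, but these are treated afterwards. For every $\epsilon>0$ we obtain $\sigma\in\Omega$ with $\max_i|\eta_{a_i}(\sigma)|<\epsilon$ and $d(p(\sigma),p(\mathbf 0))<\epsilon$. Since $\partial_y\omega(p(\mathbf 0))\ne0$, this contradicts \eqref{lip}.
\end{proof}

For this source, Corollary \ref{random} with $r=1$ is exact. If $(a_-,a_+)$ is not contained in $(\lambda_1,\lambda_2)$, a large random reservoir generically has a $C^1$ readout, with high probability. If it is contained in $(\lambda_1,\lambda_2)$, then almost surely, for every $N$, there is generically no Lipschitz readout.

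The obstruction is not a failure of injectivity. The proof of (R1) in Lemma \ref{fastlemma} works without a dichotomy if we take $\alpha=a$ in Lemma \ref{holder}, and shows that $f$ is injective for a residual set of smooth $\omega$ once $N$ is large.

\section{Conclusions}

We have shown that a linear reservoir need not be faster than its source in order to reconstruct it smoothly. It is enough that the reservoir has sufficiently many modes on both sides of a gap in the contraction rates of the source. For generic observations the slow modes then place the graph of the GS inside a $C^r$ manifold, and the reservoir coordinates embed that manifold. This gives a $C^r$ readout and a $C^r$ autonomous system conjugate to the source, even when the GS is not Lipschitz. The horseshoe example shows that the condition on the gap cannot be removed by adding modes.

Several questions remain. We do not claim that the mode counts in Theorem \ref{main} are optimal, and they do not cover the seven-dimensional reservoir used in \cite{Hart}. We have not shown that $f(X)$ attracts nearby orbits of the autonomous system. Finally, the criterion of Section \ref{sec:nonlinear} applies to nonlinear reservoirs, but we have verified it only near linear ones.

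\section*{Appendix}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

\begin{lemma}
\label{holder}
Let $Z$ be a metric space, let $\alpha,\kappa>0$, and let $k:[0,\infty)\times Z\to\R$ be continuous, with
\begin{align*}
  |k(t,z)|\le Ke^{-\alpha t},\qquad |k(t,z)-k(t,z')|\le Ke^{(\kappa-\alpha)t}d(z,z').
\end{align*}
Then $z\mapsto\int_0^\infty k(t,z)\,dt$ is $\gamma$-H\"older whenever $0<\gamma<\min\{1,\alpha/\kappa\}$.
\end{lemma}

\begin{proof}
We have
\begin{align*}
  |k(t,z)-k(t,z')|\le2Ke^{-\alpha t}\min\{1,e^{\kappa t}d(z,z')\}\le2Ke^{(\gamma\kappa-\alpha)t}d(z,z')^\gamma,
\end{align*}
and the right side is integrable in $t$.
\end{proof}

The last lemma is the covering argument of \cite{SYC}, with a separate H\"older exponent for each coordinate.

\begin{lemma}
\label{avoid}
Let $Z$ be a compact subset of a $p$-dimensional Riemannian manifold, and let $\omega\mapsto G^\omega$ be a bounded linear map from $C^1(M,\R)$ to $C^0(Z,\R^n)$. Let $\mathcal E\subset C^\infty(M,\R)$ be a linear subspace, and let $\gamma_1,\dots,\gamma_n>0$ satisfy $\sum_i\gamma_i>p$. Suppose that
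\begin{enumerate}
  \item for each $\omega\in\mathcal E$, the $i$th coordinate of $G^\omega$ is $\gamma_i$-H\"older;
  \item for each $z\in Z$, the map $\omega\mapsto G^\omega(z)$ sends $\mathcal E$ onto $\R^n$.
\end{enumerate}
Then the set of $\omega$ for which $G^\omega$ has no zero is open in $C^1$, and every element of $\mathcal E$ is a $C^\infty$ limit of members of this set.
\end{lemma}

\begin{proof}
Openness follows from the compactness of $Z$. By compactness again, there are $\beta_1,\dots,\beta_L\in\mathcal E$ such that the matrix $B(z)$ with columns $G^{\beta_j}(z)$ has rank $n$ for all $z\in Z$. Its $n$th singular value is then bounded below.

Fix $\omega\in\mathcal E$, and for $w$ in the unit ball of $\R^L$ put $\omega_w=\omega+\sum_jw_j\beta_j$. Cover $Z$ by at most $K\epsilon^{-p}$ balls of radius $\epsilon$ with centres $z_l\in Z$. If $G^{\omega_w}$ vanishes somewhere in the $l$th ball, then $G^\omega(z_l)+B(z_l)w$ lies in a box about $0$ with sides $K\epsilon^{\gamma_i}$. The set of such $w$ has measure at most $K\epsilon^{\sum_i\gamma_i}$.

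Summing over $l$ and letting $\epsilon\to0$, we find that $G^{\omega_w}$ has no zero for almost every $w$, and in particular for some arbitrarily small $w$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Jaeger} H.~Jaeger, The ``echo state'' approach to analysing and training recurrent neural networks, GMD Report 148 (2001).

\bibitem{Maass} W.~Maass, T.~Natschl\"ager, H.~Markram, Real-time computing without stable states, Neural Comput. 14 (2002) 2531--2560.

\bibitem{Hart} A.~G.~Hart, Generalised synchronisations, embeddings, and approximations for continuous time reservoir computers, Physica D 458 (2024) 133956. Numbering follows the arXiv version of 2022.

\bibitem{ALOR} A.~\'Alvarez-L\'opez, J.-P.~Ortega, F.~Rossmannek, Echo states, synchronization, and universality for continuous-time recurrent neural networks, arXiv:2612.30242 (2026).

\bibitem{Badii} R.~Badii et al., Dimension increase in filtered chaotic signals, Phys. Rev. Lett. 60 (1988) 979--982.

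\bibitem{HOY} B.~R.~Hunt, E.~Ott, J.~A.~Yorke, Differentiable generalized synchronization of chaos, Phys. Rev. E 55 (1997) 4029--4034.

\bibitem{GHO} L.~Grigoryeva, A.~Hart, J.-P.~Ortega, Learning strange attractors with reservoir systems, Nonlinearity 36 (2023) 4674--4708.

\bibitem{Andrieu} V.~Andrieu, Convergence speed of nonlinear Luenberger observers, SIAM J. Control Optim. 52 (2014) 2831--2856.

\bibitem{ABBPW} V.~Andrieu, P.~Bernard, L.~Brivadis, L.~Praly, C.~Wolf, Provable state estimation with recurrent models, arXiv:2611.09217 (2026).

\bibitem{AP} V.~Andrieu, L.~Praly, On the existence of a Kazantzis--Kravaris/Luenberger observer, SIAM J. Control Optim. 45 (2006) 432--456.

\bibitem{BC} C.~Bonatti, S.~Crovisier, Center manifolds for partially hyperbolic sets without strong unstable connections, J. Inst. Math. Jussieu 15 (2016) 785--828.

\bibitem{Tsujii} M.~Tsujii, Fat solenoidal attractors, Nonlinearity 14 (2001) 1011--1027.

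\bibitem{SYC} T.~Sauer, J.~A.~Yorke, M.~Casdagli, Embedology, J. Stat. Phys. 65 (1991) 579--616.

\bibitem{Takens} F.~Takens, Detecting strange attractors in turbulence, Lecture Notes in Math. 898, Springer, 1981, 366--381.

\bibitem{HPS} M.~W.~Hirsch, C.~C.~Pugh, M.~Shub, Invariant Manifolds, Lecture Notes in Math. 583, Springer, 1977.

\bibitem{SS} R.~J.~Sacker, G.~R.~Sell, A spectral theory for linear differential systems, J. Differential Equations 27 (1978) 320--358.

\bibitem{Luenberger} D.~G.~Luenberger, Observing the state of a linear system, IEEE Trans. Mil. Electron. 8 (1964) 74--80.

\bibitem{Tucker} W.~Tucker, A rigorous ODE solver and Smale's 14th problem, Found. Comput. Math. 2 (2002) 53--117.

\bibitem{MPP} C.~A.~Morales, M.~J.~Pacifico, E.~R.~Pujals, Robust transitive singular sets for 3-flows are partially hyperbolic attractors or repellers, Ann. of Math. 160 (2004) 375--432.

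\bibitem{Schreiber} S.~J.~Schreiber, On growth rates of subadditive functions for semiflows, J. Differential Equations 148 (1998) 334--350.

\bibitem{Pathak} J.~Pathak, Z.~Lu, B.~R.~Hunt, M.~Girvan, E.~Ott, Using machine learning to replicate chaotic attractors and calculate Lyapunov exponents from data, Chaos 27 (2017) 121102.

\bibitem{JHart} J.~D.~Hart, Attractor reconstruction with reservoir computers: the effect of the reservoir's conditional Lyapunov exponents on faithful attractor reconstruction, arXiv:2401.00885 (2024).

\end{thebibliography}

\end{document}
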